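# SIEVE-VFL: The Optimal Communication Cost of Feature Selection for Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many bits are needed to remove spurious features from vertically partitioned data. A server holds the labels, and each of several parties holds $d$ features. A fixed number of features are informative and have an arbitrary joint distribution with the label. The rest are independent noise. We prove that whenever communication is needed at all, the optimal cost is $\Theta(\log d)$, $\Theta(d)$, or $\Theta(d\log^{(j)}d)$ for some $j\ge1$, where $\log^{(j)}$ is the $j$-fold logarithm. An explicit rule based on independence relations tells which rate applies. Every rate occurs, and one protocol attains them all. The lower bounds allow unlimited rounds, samples and computation, and they extend from selection to training. For some small analytic networks, no protocol improves on pooling the raw data by more than a constant factor.

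## 1 Introduction

In vertical federated learning (VFL), several parties hold different features of the same samples, and a server holds the labels. Many of the features may be useless. Removing them is difficult because a feature can look like noise to its owner and still matter in combination with features stored elsewhere.

Castiglia et al. (2023) asked for a VFL method that provably removes spurious features with little communication. Their method, LESS-VFL, pre-trains a network jointly and then lets each party select features locally. Its analysis assumes that pre-training finds an exact empirical risk minimizer, and it does not bound the cost of doing so. It therefore leaves open whether the whole task is cheaper than sending all the data to the server. This paper answers the following question: *For a given model and a given split of its features, what is the least communication with which any protocol can remove the spurious features?*

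**Related Work.** VFL selection methods include LESS-VFL, which builds on the centralized theory of Dinh and Ho (2020), and FedSDG-FS (Li et al., 2023). Neither comes with a communication lower bound. The closest lower bounds for vertically split data concern correlations and linear models (Table 1). In particular, Tan and Han (2026) prove a bound of order $d\log d$ for sparse cross-covariance estimation, for protocols in which each party sends a single message.

*Table 1: Communication bounds for vertically partitioned data.*

| Work | Task | Allows interaction |
|---|---|---|
| Hadar et al. (2019) | Estimating one correlation | Yes |
| Sahasranand and Tyagi (2020) | Testing vector–scalar correlation | Yes |
| Tan and Han (2026) | Estimating a sparse cross-covariance | No |
| Chen and Zhang (2026) | Sparse linear regression | Yes |
| This paper | Feature selection for every fixed model | Yes |

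For centralized learning, Abbe et al. (2022) and Joshi et al. (2024) classify sparse functions by the order in which their variables can be discovered. Our closed sets are an analogue of their staircase and leap conditions. Their lower bounds concern gradient and statistical query algorithms, while ours concern all protocols.

Our $\Theta(d)$ rate parallels set disjointness (Bar-Yossef et al., 2004), and our protocol shrinks candidate lists as in Håstad and Wigderson (2007). Sağlam and Tardos (2013) obtain iterated logarithms for disjointness by limiting the number of rounds. Here rounds are unlimited, and the number of logarithms is a property of the data distribution.

**Contributions.**

- We define closed sets of features and their heights, which determine the cost of selection (Section 2).
- We give a three-stage protocol, SIEVE-VFL (Section 3).
- We prove that it is optimal up to constants for every fixed model, and that the lower bounds also constrain training (Section 4).
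- We show that every rate occurs. A single network on four features can cost $\log d$, $d\log\log d$ or $d\log d$, depending only on who holds the features (Section 5).

## 2 Problem Formulation and Background

There are $M$ parties and a server. A *model* consists of:

- a set $S$ of $s$ *informative features*, partitioned among the parties as $S_1,\dots,S_M$;
- a joint law $P$ of a real label $Y$ and real features $(Z_u)_{u\in S}$;
- a noise law $\mu$ on $\mathbb R$.

Each party has $d$ columns. An unknown *placement* $\theta$ assigns each $u\in S_m$ to its own column $\theta_u$ of party $m$. All other columns are *spurious*: they have law $\mu$ and are independent of everything else. This is how Castiglia et al. construct their experiments, with Gaussian $\mu$. The informative features may be dependent, both within and across parties.

From $N$ i.i.d. samples, party $m$ receives its data matrix $X_m$ and the server receives the labels. The participants write bits on a shared board, and the transcript so far determines who writes next. They may use public and private coins. Routing all messages through the server changes the cost by a factor $O(M)$.

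Fix a nonempty target set $T\subseteq S$, such as the significant features of a generating network. Each party outputs a set $\hat S_m$ of its columns. The protocol *succeeds* if it keeps every target feature and removes every spurious one:

$$\theta(T\cap S_m)\subseteq\hat S_m\subseteq\theta(S_m)\qquad\text{for all }m.$$

Let $\mathrm{CC}(d)$ be the least worst-case number of bits of a protocol that succeeds with probability at least $2/3$ for every placement. The protocol may depend on the model and may choose any finite $N$. We fix the model and let $d\to\infty$, so constants may depend on the model.

**Definition 2.1.** A feature $u$ is *hidden from* $A\subseteq S$, written $u\perp A$, if $Z_u$ has law $\mu$ and is independent of $(Y,Z_{A\setminus\{u\}})$. A set $C\subseteq S$ is *closed* if $u\perp C\cup S_m$ for every $m$ and every $u\in S_m\setminus C$.

Thus, when the label and the features of a closed set are public, no party can discover a further feature alone. Note that a feature hidden from $A$ is hidden from every subset of $A$.

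**Definition 2.2.** For a closed set $C\ne S$, let $H_0=S\setminus C$ and

$$H_{l+1}=\{u\in H_l:\ u\not\perp C\cup(H_l\cap S_m)\text{ for some }m\}.$$

The *height* of $C$ is the least $j$ with $H_j=\emptyset$, or $\infty$ if there is none.

A feature survives a step of this recursion if it can be detected using the surviving features of a single party. A finite height is at most $s$. We associate rates with heights by

$$r_j(d)=d\log^{(j)}d\quad(1\le j<\infty),\qquad r_\infty(d)=d.$$

**Why not pool the data?** A quantized batch of $O(\log d)$ samples is enough for centralized selection, so pooling costs $O(d\log d)$ bits. This is the baseline that a communication-efficient method has to beat.

## 3 Algorithm

We first quantize all values to a finite alphabet, finely enough to preserve which relations $u\perp A$ hold (Appendix A). There is then a constant $\gamma>0$ such that, whenever $u\not\perp A$, some values $a,z$ satisfy

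$$\Big|\mathbb E\big[(\mathbf 1\{Z_u=a\}-\mu(a))\,\mathbf 1\{(Y,Z_{A\setminus\{u\}})=z\}\big]\Big|\ge\gamma.\tag{1}$$

Set aside a batch of $N_0=O(\log d)$ samples. To *publish* a column is to write its index and its values on this batch.

A party can *test* any collection of columns that it sees, with the label counted as a column. The test flags a feature column $c$ if, for some set $J$ of at most $s$ other columns in the collection and some $a,z$, the batch mean of

$$(\mathbf 1\{X_c=a\}-\mu(a))\,\mathbf 1\{X_J=z\}\tag{2}$$

has absolute value at least $\gamma/2$. Flagged columns are announced as *accepted* and are published.

**Stage 1 – Local Selection.** The server publishes the label. Each party tests its own columns together with the label and the accepted columns. This repeats until nothing new is accepted. Let $W$ denote the label together with the accepted features.

**Stage 2 – Sieving.** Each party starts a list containing its unaccepted columns. In one *sieve step*, each party does the following $N_2$ times, always on fresh samples.

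1. It draws a pattern consisting of an independent $\mu$-distributed value for every column in its list.
2. It announces the next $N_1$ samples on which all its listed columns match the pattern. The values of $W$ on these samples are written on the board.
3. Every other party marks a listed column $c$ if, for some $a,w$, the mean of $(\mathbf 1\{X_c=a\}-\mu(a))\mathbf 1\{W=w\}$ over these samples has absolute value at least $\gamma/2$.

At the end of the step, unmarked columns leave the lists. The idea of communicating through the index of an unusual sample also appears in Hadar et al. (2019).

**Stage 3 – Pooling the Candidates.** All listed columns are published. Each party tests its own columns together with everything published.

The three stages are run $s$ times, and each party outputs its accepted columns.

**Algorithm Cost.** Stage 1 alone costs $O(\log d)$ bits. With $j-1$ sieve steps in Stage 2, the protocol costs $O(r_j(d))$ bits. With $O(\log\log d)$ steps that each halve the lists, it costs $O(d)$ bits. The heights determine which version succeeds.

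**Privacy.** The protocol reveals labels and feature values on some samples and has no privacy guarantee. The lower bounds hold even without a privacy requirement.

**Theory vs. Practice.** The rates $\log d$ and $d\log d$ are attained with $O(\log d)$ samples and $d^{O(s)}$ time. For the intermediate rates, the general sieve uses up to $e^{O(d)}$ samples. Section 5 gives models with near-linear sample size at every finite height $j\ge2$. We do not determine the intermediate rates for all models under a polynomial sample budget.

## 4 Theoretical Analysis

We make one assumption, which says that no member of $S$ is itself spurious.

**Assumption 4.1.** No $u\in S$ is hidden from $S$.

Call $u\in S_m$ *self-evident* if $Z_u$ does not have law $\mu$ or is not independent of $Z_{S_m\setminus\{u\}}$. Its owner can recognize such a feature without the label.

### 4.1 Main Result

**Theorem 4.2.** Fix a model satisfying Assumption 4.1 and a target set $T$.

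(i) Suppose that every closed set contains $T$. Then $\mathrm{CC}(d)=0$ if all features in $T$ are self-evident, and $\mathrm{CC}(d)=\Theta(\log d)$ otherwise.

(ii) Suppose that some closed set does not contain $T$, and let $j$ be the least height of such a set. Then

$$\mathrm{CC}(d)=\begin{cases}\Theta(d\log^{(j)}d)&\text{if }j<\infty,\\ \Theta(d)&\text{if }j=\infty.\end{cases}$$

Moreover, every protocol with $o(r_j(d))$ bits succeeds with probability $o(1)$ for some placement.

One might hope to train an accurate model cheaply without identifying its features. The next theorem shows that the same obstruction applies.

A *training protocol* ends with each party holding an embedding map $h_m:\mathbb R^d\to\{0,1\}^b$, which may depend on everything that party has seen. The server holds a fusion map that predicts the label of a new sample from its $M$ embeddings. For a loss with values in $[0,1]$, let $R^*(C)$ be the infimum of the risks of predictors that use only $Z_C$.

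**Theorem 4.3.** Let $C\neq S$ be a closed set of height $j$, and fix $\alpha>0$. Every training protocol with $o(r_j(d))$ bits and $b\le d^{1-\alpha}$ has expected risk at least $R^*(C)-o(1)$ for some placement.

### 4.2 Proof Sketch

The upper bounds are proved in Appendix A. For the lower bounds, we reveal a closed set, place the other features at random, and compare the resulting data with data in which these features are replaced by noise. Appendix B carries out four steps.

(a) We declare a column *exposed* once the transcript says too much about it. Under noise, few columns are exposed. This step adapts the density-restoring partition of Göös et al. (2017). See Huang et al. (2025) for other multiparty uses of min-entropy arguments.

(b) Two random groups of a party's unexposed columns are close to a mixture of independent pairs with bounded densities. We combine the conditioning argument of Raghavendra and Tan (2012) with a tail bound.

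(c) We show that an informative column is unlikely to be the first one exposed. This is the central step. When feature $u$ is exposed, let $L_1$ be the likelihood ratio for planting the other features, and $L_2$ the ratio for planting two conditionally independent copies of them. If no single party can detect $u$, step (b) gives $L_1\le\sqrt{L_2}+o(1)$. Since $L_2$ has mean at most one, an exposure probability $p$ under noise becomes at most $\sqrt p+o(1)$.

(d) A feature that survives $l$ steps of Definition 2.2 satisfies the hypothesis of (c) once the features dropped earlier are removed. Paying for their removal costs one exponential per step, which produces $\log^{(j)}d$.

## 5 Examples

In these examples $T=S$, and the informative features are independent with law $\mu$.

**Linear server.** Let $Y=\sum_m g_m(Z_{S_m})+\epsilon$, where $\epsilon$ is independent Gaussian noise. Suppose each $g_m$ is integrable and is not almost surely a function of fewer arguments. Since $\mathbb E[Y\mid Z_{S_m}]$ equals $g_m$ plus a constant, no $u\in S_m$ is hidden from $S_m$. The only closed set is $S$, so the cost is $\Theta(\log d)$. One broadcast of labels followed by local selection suffices.

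**One nonlinear server unit.** Let $\mu$ be uniform on $(0,1)$ and

$$Y=\cos\Big(2\pi\sum_{u\in S}Z_u\Big)+\epsilon.$$

This is an analytic VFL network of the kind assumed by Castiglia et al. If any summand is unobserved, the sum modulo one is uniform and independent of the observed summands. Hence $u\not\perp A$ exactly when $A\cup\{u\}=S$.

It follows that $C\ne S$ is closed exactly when $S\setminus C$ meets at least two parties. Also, $u\in H_1$ exactly when the rest of $S\setminus C$ belongs to one party. Theorem 4.2 then gives Table 2.

*Table 2: The cost of feature selection for the cosine network.*

| Split of the informative features | Least height | $\mathrm{CC}(d)$ |
|---|---|---|
| All at one party | – | $\Theta(\log d)$ |
| $1+1$ | $\infty$ | $\Theta(d)$ |
| $1+q$ with $q\ge2$ | $2$ | $\Theta(d\log\log d)$ |
| Any other split, such as $2+2$ or $1+1+1$ | $1$ | $\Theta(d\log d)$ |

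In the last row, pooling the data is optimal. By Theorem 4.3, training with $o(d\log d)$ bits and compact embeddings cannot even beat the best constant prediction by a fixed margin. This applies in particular to the pre-training stage of LESS-VFL.

**Every height occurs with two parties.** Fix $j\ge2$. Take uniform binary features $a_l,b_l$ for $0\le l<j$. Party 1 holds them for even $l$, and party 2 holds them for odd $l$. Let $U$ be uniform over the triples

$$\{a_l,a_{l-1},b_{l-1}\},\qquad\{b_l,a_{l-1},b_{l-1}\}\qquad(1\le l<j),$$

and let $Y$ encode $U$ together with $\sum_{u\in U}Z_u \bmod 2$.

Here $u\not\perp A$ exactly when some triple contains $u$ and lies in $A\cup\{u\}$. So the empty set is closed, its $H_l$ consists of the features with index at least $l$, and its height is $j$.

A closed set that contains a feature of index $l\ge1$ contains both features of index $l-1$. One that contains both features of index $l-1$ contains both of index $l$. The only other proper closed sets are therefore $\{a_0\}$ and $\{b_0\}$. These have infinite height, because $a_1$ and the remaining feature of index $0$ keep each other in every $H_l$. The cost is thus $\Theta(d\log^{(j)}d)$.

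For this model, linear algebra can replace the wait for a matching pattern. Among $K+1$ samples with the same triple, a party with $K$ listed columns can find a nonempty subset on which each of them sums to zero. Naming the subset costs $K+1$ bits. If the list contains the lower two features of the triple, then the top feature has the same sum on this subset as the label bits. A spurious column of the other party has that sum with probability $1/2$. Sieving with this check uses a number of samples proportional to its communication.

## 6 Conclusion

For every fixed model with independent spurious features, the cost of vertical federated feature selection is determined by its closed sets and their heights. Sublinear communication is possible exactly when repeated local selection finds the target features. Otherwise the cost lies in an infinite hierarchy between $d$ and $d\log d$. It remains open to determine the intermediate rates under sample limits, and the dependence on a growing number of informative features.

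## A Proof of the Upper Bounds in Theorem 4.2

### A.1 Quantization and Testing

The relation $u\perp A$ says that the law of $(Z_u,(Y,Z_{A\setminus\{u\}}))$ is the product of $\mu$ and its second marginal. Quantization preserves this equality. If the equality fails, it still fails under a fine enough finite partition of $\mathbb R$. There are finitely many pairs $(u,A)$, so one partition and one $\gamma$ give (1) for all of them. We choose these to cover also the label-free relations that define self-evidence.

There are $d^{O(s)}$ statistics of the form (2). By Hoeffding's inequality, with $N_0=O(\log d)$ all of them are within $\gamma/4$ of their means with probability at least $1-1/d$. We work on this event.

Consider a tested collection that contains the label and has informative part $A$. The mean of (2) is zero if $c$ is spurious or holds a feature hidden from $A$. Otherwise (1) applies. So the test flags exactly the features $u\in A$ with $u\not\perp A$.

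In particular, no spurious column is ever accepted, and Stage 1 ends at a closed set $C$ after $O(\log d)$ bits. This proves the logarithmic upper bound in (i). If all of $T$ is self-evident, each party runs the test without the label and sends nothing.

If $j=1$, we skip Stage 2. Stage 3 then publishes everything in $O(d\log d)$ bits and accepts all of $S$, by Assumption 4.1.

### A.2 One Sieve Step

**Lemma A.1.** Let the accepted set $C$ be closed, and let $\rho,\delta\in(0,1/2]$. Suppose the lists together contain $H_l$ and each has size at most $K$, where $K\ge1$. There is a sieve step of expected cost

$$O\Big(K\log\frac1\delta\,\log\frac1{\rho\delta}\Big)$$

after which, with probability at least $1-\delta$, the lists contain $H_{l+1}$ and each has size at most $\rho K+s$.

*Proof.* Since $C$ is closed, the columns in any one list are independent with law $\mu$. The gap between matching samples is therefore geometric with mean $e^{O(K)}$, and it can be encoded in $O(K)$ expected bits. The step costs $O(KN_1N_2)$ bits in expectation.

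Let $u\in H_{l+1}$, and choose $m$ with $u\not\perp C\cup(H_l\cap S_m)$. Party $m$ does not own $u$, because $C$ is closed. Let $D\supseteq H_l\cap S_m$ be the informative features in its list. Then $u\not\perp C\cup D$, so (1) gives $a,w,z$ with

$$\Big|\mathbb E\big[(\mathbf 1\{Z_u=a\}-\mu(a))\mathbf 1\{W=w\}\mathbf 1\{Z_D=z\}\big]\Big|\ge\gamma .$$

Hence a random pattern equals $z$ on $D$ with probability at least $\gamma$. When it does, the statistic for $u$ has conditional mean at least $\gamma$ in absolute value. So $u$ is left unmarked with probability at most $(1-\gamma)^{N_2}+2e^{-\gamma^2N_1/8}$.

For a spurious column, every statistic has mean zero, so the column is marked with probability $O(N_2e^{-\gamma^2N_1/8})$. Take $N_2=O(\log(1/\delta))$ and $N_1=O(\log(1/(\rho\delta)))$ with large constants. Markov's inequality for the number of marked spurious columns finishes the proof. ∎

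### A.3 Choosing the Steps

The protocol aborts if a list exceeds the size promised by Lemma A.1. Let $\delta$ be a small constant.

For $2\le j<\infty$, use $j-1$ steps, with $\rho=1/\log^{(j-l)}d$ in step $l$. After step $l$, the lists have size $O(d/\log^{(j-l)}d)$. The first step costs $O(d\log^{(j)}d)$. Each later step $l$ costs

$$O\Big(\frac{d}{\log^{(j-l+1)}d}\cdot\log^{(j-l+1)}d\Big)=O(d).$$

For $j=\infty$, use $\lceil\log_2\log d\rceil$ steps, with $\rho=1/2$ and failure probability $\delta/l^2$ in step $l$. The total cost is

$$\sum_l O\big((2^{-l}d+s)\log^2(l+1)\big)=O(d).$$

In both cases the final lists have size $O(d/\log d)$, so Stage 3 costs $O(d)$ bits.

Suppose $T\not\subseteq C$. Then $C$ has height at least $j$, so the final lists contain some $u\in H_1$. For some $m$ we have $u\not\perp C\cup S_m$, and party $m$ flags $u$ in Stage 3. Each pass therefore accepts a new feature until all of $T$ is accepted, and $s$ passes suffice.

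Finally, stop the protocol if its bits or samples exceed a large constant multiple of their expected bounds. For small enough $\delta$, the total failure probability is below $1/3$. ∎

## B Proof of the Lower Bounds in Theorem 4.2

For (i), let $u\in T\cap S_m$ be a feature that is not self-evident. Fix the other positions and choose $\theta_u$ uniformly from those remaining. Then $X_m$ is independent of $\theta_u$. Given $X_m$ and the coins, a $k$-bit protocol has at most $2^k$ possible outputs at party $m$. Those of size at most $s$ cover at most $s2^k$ columns. The success probability is thus at most $s2^k/(d-s)$, which forces $k=\Omega(\log d)$.

The rest of this appendix proves (ii).

### B.1 Additional Notation

Fix a closed set $C\ne S$ of height $j$, and put $H=S\setminus C$. If $j<\infty$, the features in $H_l\setminus H_{l+1}$ have *level* $l$. If $j=\infty$, we give every feature in $H$ level $0$.

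Give each feature its own *bin* of $n=\lfloor d/s\rfloor$ columns at its party. Place each feature of $C$ at a fixed column of its bin. For $u\in H$, choose $\theta_u$ uniformly and independently from its bin, and call this column *planted*. All columns in the bin of $u\in H$ inherit the level of $u$.

From now on, $W$ denotes all $N$ samples of $(Y,Z_C)$, and $Z_u$ denotes a whole column. We write $\nu=\mu^{\otimes N}$ for the law of a noise column, and also for its products. Let $\Pi_t$ be the first $t$ bits of the transcript, which we pad to length $k$.

Let $\mathbb P$ be the law of this experiment. Let $\mathbb Q$ be the law obtained by replacing the planted columns with independent noise. Under $\mathbb Q$, the placement is independent of the data and the transcript.

**Proposition B.1.** Let $k=o(r_j(d))$ and $\varepsilon\in(0,1)$. There is $B=d^{o(1)}$ such that the following holds for all large $d$. For every $N$, every $k$-bit protocol, every party $m$, and every $[0,1]$-valued function $\varphi$ of $(\theta,W,X_m,\Pi_k)$ and the coins,

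$$\mathbb E_{\mathbb P}\,\varphi\le\varepsilon+B^s\,\mathbb E_{\mathbb Q}\,\varphi .$$

This implies (ii). Take $C$ of least height among the closed sets not containing $T$, and let $u\in(T\setminus C)\cap S_m$. Let $\varphi$ indicate that $\theta_u\in\hat S_m$ and $|\hat S_m|\le s$. Then $\mathbb E_{\mathbb Q}\varphi\le s/n$, so the average success probability is at most $\varepsilon+o(1)$ for every $\varepsilon$. The argument applies along any subsequence of values of $d$, so $\mathrm{CC}(d)=\Omega(r_j(d))$.

The proof of the proposition uses only two facts about the model.

**(F1)** For every $m$, the columns $Z_{H\cap S_m}$ have law $\nu$ given $W$.

**(F2)** If $j<\infty$ and $u$ has level $l$, then for every $m$ the columns $Z_{(H_l\setminus\{u\})\cap S_m}$ have law $\nu$ given $(W,Z_u)$.

Fact (F1) follows from closedness by removing one feature at a time. Fact (F2) follows from (F1) and the relation $u\perp C\cup(H_l\cap S_m)$.

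We may fix the coins, since the claimed inequality can be averaged over them. We may also assume finite alphabets. Indeed, each participant's strategy is a measurable map from its data to a finite set. Under $\mathbb P+\mathbb Q$, these maps and $\varphi$ can be approximated in measure by functions of finitely quantized data. Quantization preserves (F1) and (F2), and none of our bounds depends on the alphabet.

The probability of a transcript factors over the participants. Hence, under $\mathbb Q$, the parties' data are independent given $(W,\Pi_t)$. We use this rectangle property throughout.

### B.2 Exposed Columns

Fix thresholds $B_l\ge2$, one for each level, and let $B=\max_lB_l$. Let $X^{>l}$ denote all columns of level greater than $l$.

**Lemma B.2.** Columns that have a level can be declared *exposed* over time so that the following hold.

(a) No column is exposed at time $0$, and exposure is permanent. A column becomes exposed only when its owner writes. The status at time $t$ of a level-$l$ column is determined by $W$, $\Pi_t$, and its owner's columns of level at least $l$.

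(b) For every set $J$ of level-$l$ columns and every $z$,

$$\mathbb Q\big(X_J=z,\ \text{all of }J\text{ unexposed at }t\ \big|\ W,\Pi_t,X^{>l}\big)\le B_l^{|J|}\nu(z).$$

(c) Under $\mathbb Q$, the expected number of level-$l$ columns of one party that are ever exposed is at most $2k/\ln B_l$.

*Proof.* Fix a party $m$ and a level $l$. Condition on $W$ and on this party's columns of higher level, and let $V$ denote its level-$l$ columns.

Imagine an observer who sees the transcript and, after each bit from party $m$, receives an extra message determined by $V$ and the history. These messages are used only in the analysis. We maintain the following invariant. Given the observer's history, the exposed columns of $V$ are known, and the others have law proportional to $\nu(x)\omega(x)$ for a weight $0\le\omega\le1$. Define

$$\Delta=-\ln\sum_x\nu(x)\omega(x)\ge0.$$

Initially $\omega=1$ and $\Delta=0$. By the rectangle property, bits from other participants change nothing.

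When party $m$ writes a bit, multiply $\omega$ by the conditional probability of that bit given $V$ and the earlier transcript. The earlier extra messages are functions of these variables, so this is the correct Bayesian update. The expected increase of $\Delta$ is the conditional entropy of the bit, which is at most $\ln2$.

Next, partition the support of $\omega$. Start with $\omega_1=\omega$. While $\omega_i\ne0$, choose a maximal set $J_i$ of unexposed columns for which some value $z_i$ has probability at least $B_l^{|J_i|}\nu(z_i)>0$ under the law proportional to $\nu\omega_i$. The empty set always qualifies. Part $i$ consists of the points in the support of $\omega_i$ with $x_{J_i}=z_i$. Obtain $\omega_{i+1}$ by setting $\omega_i$ to zero on this part.

The extra message names the part $i$ containing the true value. We expose $J_i$ and take $\omega_i(z_i,\cdot)$ as the new weight.

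By maximality of $J_i$, the new law gives each value $z$ on each set $J$ of remaining columns probability at most $B_l^{|J|}\nu(z)$. Averaging over the extra messages proves (b) for one party, and the rectangle property extends it to several. Property (a) holds by construction.

Let $p_i$ be the probability of part $i$, and let $p_{\ge i}=\sum_{i'\ge i}p_{i'}$. Passing to part $i$ increases $\Delta$ by at most $\ln(1/p_{\ge i})-|J_i|\ln B_l$. Moreover,

$$\sum_ip_i\ln(1/p_{\ge i})\le\int_0^1\ln(1/x)\,dx=1.$$

Since $\Delta$ stays nonnegative, the expected number of exposed columns is at most $k(1+\ln2)/\ln B_l$. This proves (c). ∎

Applying (b) from the lowest level upward, and using (a), gives the following for any set $J$ of columns that have levels:

$$\mathbb Q\big(X_J=z,\ \text{all of }J\text{ unexposed at }t\ \big|\ W,\Pi_t\big)\le B^{|J|}\nu(z).\tag{3}$$

Define the likelihood ratio for planting only $H_l$ by

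$$\Lambda_l=\frac{P(Z_{H_l}=z\mid W)}{\nu(z)}\quad\text{evaluated at }z=X_{\theta(H_l)}.$$

In particular, $\Lambda_0=d\mathbb P/d\mathbb Q$.

**Lemma B.3.** Let $\varphi\ge0$ be a function of $(\theta,W,X_m,\Pi_t)$. Then

$$\mathbb E_{\mathbb P}\big[\varphi\,\mathbf 1\{\text{no planted column outside party }m\text{ is exposed at }t\}\big]\le B^s\,\mathbb E_{\mathbb Q}\,\varphi .$$

*Proof.* By (F1),

$$\Lambda_0=P\big(Z_{H\setminus S_m}=z\mid W,\ Z_{H\cap S_m}=X_{\theta(H\cap S_m)}\big)\big/\nu(z),$$

evaluated at the planted columns $z$ of the other parties. Under $\mathbb Q$, condition on $(\theta,W,X_m,\Pi_t)$. Apply the rectangle property and (3) to these columns, and sum over $z$. ∎

### B.3 A Mixture Lemma

In the next lemma, the symbol $\dagger$ will stand for a group of columns of which at least one is exposed. The error does not depend on the size of $F$, which is why our bounds hold for every $N$.

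**Lemma B.4.** Let $\nu$ be a positive probability measure on a finite set $F$, and let $1\le\beta\le n/2$. Let $\xi_1,\dots,\xi_n$ be exchangeable with values in $F\cup\{\dagger\}$, and suppose that

$$\Pr[(\xi_1,\dots,\xi_q)=z]\le n^3\beta^q\nu(z)\qquad\text{for all }q\le n,\ z\in F^q.\tag{4}$$

Let $f_1$ and $f_2$ be the densities with respect to $\nu$ of $\xi_1$ on $F$ and of $(\xi_1,\xi_2)$ on $F^2$. If $n$ exceeds an absolute constant, there is a random function $g:F\to[0,4\beta]$ with

$$\|f_1-\mathbb Eg\|_{L^1(\nu)}\le n^{-1/5},\qquad\|f_2-\mathbb E[g\otimes g]\|_{L^1(\nu)}\le n^{-1/5}.$$

*Proof.* Let $\nu'=(\nu+\delta_\dagger)/2$. Apply (4) to the entries other than $\dagger$. This shows that the whole sequence has density at most $n^3(2\beta)^n$ with respect to the product of copies of $\nu'$. Put

$$a_r=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\xi_{r+1}\mid\xi_1,\dots,\xi_r)\,\big\|\,\nu'\big).$$

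The chain rule gives $\sum_{r<n}a_r\le2n\ln n$. Exchangeability gives

$$a_{r+1}-a_r=I(\xi_{r+1};\xi_{r+2}\mid\xi_1,\dots,\xi_r)\ge0 .$$

Thus $a_{\lceil\sqrt n\rceil}\le4\ln n$, and for some $r\le\sqrt n$ this mutual information is at most $4\ln n/\sqrt n$.

Let $R=(\xi_1,\dots,\xi_r)$, and let $f_R$ be the conditional density of $\xi_{r+1}$ on $F$. Then $\mathbb Ef_R=f_1$. By Pinsker's and Jensen's inequalities,

$$\|f_2-\mathbb E[f_R\otimes f_R]\|_{L^1(\nu)}\le(8\ln n)^{1/2}n^{-1/4}.\tag{5}$$

It remains to truncate $f_R$. Let $U_R=\{f_R>4\beta\}$ and $p_R=\Pr[\xi_{r+1}\in U_R\mid R]$, so that $p_R\ge4\beta\nu(U_R)$. Put $q=\lceil n^{3/4}\rceil$, and call a value of $R$ *bad* if $p_R\ge4q/n$.

If a fraction $v$ of $\xi_{r+1},\dots,\xi_n$ lies in $U_R$, then $q$ draws without replacement all lie in $U_R$ with probability at least $(v-2q/n)_+^q$. The conditional mean of $v$ is $p_R$. So for a bad value $x$, exchangeability and Jensen's inequality give

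$$\Pr[\xi_{r+1},\dots,\xi_{r+q}\in U_x\mid R=x]\ge(p_x/2)^q\ge(2\beta\nu(U_x))^q .$$

On the other hand, (4) gives

$$\Pr[R=x,\ \xi_{r+1},\dots,\xi_{r+q}\in U_x]\le n^3(2\beta)^r\nu'(x)\,(\beta\nu(U_x))^q .$$

Dividing and summing over bad $x$ shows that

$$\Pr[R\text{ is bad}]\le n^{3+\sqrt n}\,2^{-q}\le1/n.$$

Therefore $\mathbb Ep_R\le(4q+1)/n=O(n^{-1/4})$.

Take $g=f_R\mathbf 1_{F\setminus U_R}$. This changes $f_R$ by $p_R$ in $L^1$, and it changes $f_R\otimes f_R$ by at most $2p_R$. Together with (5), this proves the lemma. ∎

### B.4 Planting Twice

Let $\tau_u$ be the time at which column $\theta_u$ becomes exposed, or $\infty$ if it never does. If $u$ has level $l$, then Lemma B.2(c) and the independence of $\theta$ give

$$\mathbb Q(\tau_u\le k)\le\frac{2k}{n\ln B_l}.\tag{6}$$

**Lemma B.5.** Suppose $j<\infty$, $k\le d\log d$ and $B=d^{o(1)}$. Let $u$ have level $l$, and write $\tau=\tau_u$. For large $d$,

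$$\mathbb E_{\mathbb Q}\big[\Lambda_l\,\mathbf 1\{\tau\le k,\ \text{all of }\theta(H_l)\text{ unexposed at }\tau-1\}\big]\le\sqrt{\mathbb Q(\tau\le k)}+n^{-1/11}.\tag{7}$$

*Proof.* We work under $\mathbb Q$. Let party $m_0$ own $u$, and let $A=H_l\setminus\{u\}$. On the event $\tau\le k$, put

$$\mathcal G=(W,\theta_u,X_{\theta_u},\tau,\Pi_\tau).$$

For each $v\in A$, list the bin of $v$ starting at $\theta_v$ and continuing in an independent random order. For each party $m$ that meets $A$, let $\xi^m_i$ be the tuple of values of the $i$-th columns in its bins for $A\cap S_m$. Set $\xi_i^m=\dagger$ instead if any of these columns is exposed at time $\tau-1$.

Beyond $W$, $\theta_u$ and the transcript, $\mathcal G$ constrains only the data of party $m_0$. So given $\mathcal G$, the sequences $\xi^m$ are independent, and each is exchangeable.

*Step 1: checking (4).* Put $\beta=B^s$. For $m\ne m_0$, inequality (3) gives (4) conditionally on $\mathcal G$, even without the factor $n^3$.

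For $m_0$, consider an outcome with $\theta_u=c$, $X_c=x$, $\tau=t$ and $t$-th bit $\sigma$. Define

$$\psi=\mathbb Q\big(X_c=x,\ \tau=t,\ t\text{-th bit}=\sigma\ \big|\ W,\theta_u=c,\Pi_{t-1}\big)\big/\nu(x).$$

Column $c$ is unexposed at time $t-1$. Apply (3) at time $t-1$ to $c$ together with the columns in $\xi^{m_0}_1,\dots,\xi^{m_0}_q$, and divide by $\psi\nu(x)$. This gives (4) conditionally on $\mathcal G$, with $B/\psi$ in place of $n^3$.

Call $\mathcal G$ *typical* if $\psi\ge n^{-2}$. In that case $B/\psi\le n^3$. Summing over $t$, $\sigma$ and $x$ gives

$$\mathbb Q(\tau\le k,\ \mathcal G\text{ not typical})\le2k/n^2.\tag{8}$$

*Step 2: one copy and two copies.* Let $\lambda$ be the law of $Z_A$ under the model, given $W$ and $Z_u=X_{\theta_u}$. By (F2), the marginal of $\lambda$ on each party is $\nu$. Let $f_1^m$ and $f_2^m$ be the densities of $\xi^m_1$ and $(\xi_1^m,\xi_2^m)$ given $\mathcal G$, as in Lemma B.4. Define

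$$L_1=\int\prod_mf_1^m\,d\lambda,\qquad L_2=\int\prod_mf_2^m\,d(\lambda\otimes\lambda).$$

By (F1), $\Lambda_l=(\lambda/\nu)(X_{\theta(A)})$. So the left side of (7) equals $\mathbb E_{\mathbb Q}[\mathbf 1\{\tau\le k\}L_1]$.

Let $\theta'(A)$ denote the second columns of the bins. Given $(W,X_{\theta_u})$, the tuples $X_{\theta(A)}$ and $X_{\theta'(A)}$ are independent with law $\nu$. Dropping all indicators therefore gives

$$\mathbb E_{\mathbb Q}[\mathbf 1\{\tau\le k\}L_2]\le\mathbb E_{\mathbb Q}\Big[\frac\lambda\nu(X_{\theta(A)})\,\frac\lambda\nu(X_{\theta'(A)})\Big]=1.\tag{9}$$

*Step 3: comparing $L_1$ and $L_2$.* Fix a typical $\mathcal G$. Take independent random functions $g^m$ from Lemma B.4, and put $G=\int\prod_mg^m\,d\lambda$.

In $L_1$, replace $f_1^m$ by $\mathbb Eg^m$ one party at a time, starting with $m_0$ if it meets $A$. In $L_2$, replace $f_2^m$ by $\mathbb E[g^m\otimes g^m]$ in the same order.

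At each replacement, every other factor is at most $(4\beta)^2$. The marginal of $\lambda$, or of $\lambda\otimes\lambda$, on the party being replaced is $\nu$. So each of the two integrals changes in total by at most

$$\eta=M(4\beta)^{2M}n^{-1/5}=n^{-1/5+o(1)}.$$

The resulting integrals are $\mathbb EG$ and $\mathbb EG^2$. Since $(\mathbb EG)^2\le\mathbb EG^2$, we obtain

$$L_1\le\sqrt{L_2+\eta}+\eta\le\sqrt{L_2}+2\sqrt\eta .$$

If $\mathcal G$ is not typical, we still have $L_1\le B^s$. Indeed, the product of the factors with $m\ne m_0$ is at most $B^s$ by (3), and the remaining factor integrates to at most one.

Using (8), the left side of (7) is therefore at most

$$\mathbb E_{\mathbb Q}\big[\mathbf 1\{\tau\le k\}\sqrt{L_2}\big]+2\sqrt\eta+2kB^s/n^2 .$$

By Cauchy–Schwarz and (9), the first term is at most $\sqrt{\mathbb Q(\tau\le k)}$. The other two sum to at most $n^{-1/11}$ for large $d$. ∎

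### B.5 Proof of Proposition B.1

By Lemma B.3 at time $k$, it suffices to choose thresholds with $B=d^{o(1)}$ such that

$$\mathbb P(\text{some planted column is ever exposed})\le\varepsilon.\tag{10}$$

*Infinite height.* Take $B=B_0=2$. When the first planted column is exposed, the planted columns of the other parties are still unexposed, by Lemma B.2(a). Apply Lemma B.3 to $\mathbf 1\{\tau_u=t\}$ and sum over $u$ and $t$. By (6), the probability in (10) is at most

$$s2^s\cdot\frac{2k}{n\ln2},$$

which tends to zero because $k=o(d)$.

*Finite height.* Let $\kappa=\max(1,k/n)$. Starting from $\Gamma_0=1$, define

$$\ln B_l=\frac{8s^2\kappa\,\Gamma_l^2}{\varepsilon^2},\qquad\Gamma_{l+1}=(B_0\cdots B_l)^s .$$

Then $\ln B_0=o(\log^{(j)}d)$. The thresholds increase and $j\le s$, so

$$\ln B_l\le\exp(3s^2\ln B_{l-1})\qquad(1\le l<j).$$

By induction, $\ln B_l=o(\log^{(j-l)}d)$. In particular, $B=B_{j-1}=d^{o(1)}$.

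Suppose some planted column is exposed, and let $t$ be the first time this happens. Among the planted columns exposed at time $t$, choose one of lowest level, say $\theta_u$ of level $l$. Then the following event $\mathcal E_{u,t}$ occurs:

- $\tau_u=t$;
- all of $\theta(H_l)$ is unexposed at time $t-1$;
- all planted columns of level below $l$ are unexposed at time $t$.

We remove the lower levels one at a time. For $i<l$, we can factor

$$\Lambda_i=\Lambda_{i+1}\cdot\frac{P\big(Z_{H_i\setminus H_{i+1}}=z\mid W,\ Z_{H_{i+1}}=X_{\theta(H_{i+1})}\big)}{\nu(z)},$$

where $z$ is the value of the planted columns of level $i$. Applying Lemma B.2(b) and summing over $z$ gives

$$\mathbb E_{\mathbb Q}\big[\Lambda_i\,\mathbf 1\{\text{planted level-}i\text{ columns unexposed at }t\}\ \big|\ \theta,W,\Pi_t,X^{>i}\big]\le B_i^s\,\Lambda_{i+1}.$$

By Lemma B.2(a), the conditions in $\mathcal E_{u,t}$ that concern levels above $i$ are determined by these conditioning variables. We may therefore apply the inequality for $i=0,\dots,l-1$ in turn, which yields

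$$\mathbb P(\mathcal E_{u,t})\le\Gamma_l\,\mathbb E_{\mathbb Q}\big[\Lambda_l\,\mathbf 1\{\tau_u=t,\ \text{all of }\theta(H_l)\text{ unexposed at }t-1\}\big].$$

Sum over $t$, and apply Lemma B.5 and (6):

$$\sum_t\mathbb P(\mathcal E_{u,t})\le\Gamma_l\Big(\sqrt{\frac{2\kappa}{\ln B_l}}+n^{-1/11}\Big)=\frac{\varepsilon}{2s}+o(1).$$

Summing over the at most $s$ choices of $u$ proves (10). This completes the proofs of Proposition B.1 and Theorem 4.2. ∎

## C Proof of Theorem 4.3

Use the random placement of Appendix B, and let $x$ be a new row of party $m$. By closedness, its coordinates outside $\theta(C\cap S_m)$ are i.i.d. with law $\mu$ and independent of the rest. In particular, the law of $x$ does not depend on $\theta$.

For fixed $h_m$ and $\theta$, define

$$\varphi_m=\mathbb E_x\,\mathrm{TV}\Big(\mathrm{Law}\big(h_m(x)\mid x_{\theta(S_m)}\big),\ \mathrm{Law}\big(h_m(x)\mid x_{\theta(C\cap S_m)}\big)\Big).$$

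This is a $[0,1]$-valued function of $\theta$, $X_m$, the transcript and the coins.

The $n$ simultaneous cyclic shifts of $\theta(H\cap S_m)$ within the bins are disjoint sets of independent coordinates. Their mutual informations with $h_m(x)$, given $x_{\theta(C\cap S_m)}$, therefore sum to at most $b\ln2$.

Under $\mathbb Q$, the placement is independent of $h_m$. So Pinsker's and Jensen's inequalities give

$$\mathbb E_{\mathbb Q}\varphi_m\le\sqrt{b/n}=O(d^{-\alpha/2}).$$

Proposition B.1, applied for every $\varepsilon$, now gives $\mathbb E_{\mathbb P}\varphi_m=o(1)$.

Condition on the placement, the trained maps, and the values $(Y,Z_S)$ of the new sample. The $M$ embeddings are then independent, and the $m$-th has the first of the two laws in the definition of $\varphi_m$. Replace each embedding by an independent draw from the second law. This changes the expected loss by at most $\sum_m\mathbb E_{\mathbb P}\varphi_m=o(1)$.

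After the replacement, the prediction is a randomized function of $Z_C$ alone, so its risk is at least $R^*(C)$. The original risk, averaged over placements, is therefore at least $R^*(C)-o(1)$, and the same bound holds for some placement. ∎
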